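\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\id}{\mathrm{id}}
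\newcommand{\norm}[1]{\left\|{#1}\right\|_2}

\title{\bfseries Under Weak Anisotropic Noise, Three Orthonormal Bases\\
Determine All Pure States in $\mathbb C^4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huang and Kim recently proved that distinguishing all pure states in $\C^4$ takes four orthonormal bases, or a rank-one POVM with eleven elements. We show that these lower bounds are destroyed by almost any small amount of noise. Suppose that the state passes through a known quantum channel before it is measured, and that the bases may be adapted to the channel. For every channel sufficiently close to the identity, three bases suffice if and only if the channel is anisotropic, meaning that it does not act on traceless matrices as a multiple of a unitary conjugation. In that case ten rank-one outcomes suffice as well, and both counts are optimal. The best lower Lipschitz constant that three bases can attain equals, up to absolute constants, the distance from the channel to the isotropic maps. For dephasing of one of two qubits the noise need not be weak: three bases suffice for every degree of partial dephasing. Four is the only dimension in which a channel can reduce the number of bases.

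\vspace{1em}
\noindent\textbf{Keywords:} phase retrieval; quantum tomography; quantum channels; orthonormal bases; stability.
\end{abstract}

\section{Introduction}

\subsection{The phase retrieval problem behind a channel}
A pure state on $\C^M$ is a matrix $\bm\rho=\bm x\bm x^*$ with $\norm{\bm x}=1$. We identify an orthonormal basis with the unitary matrix $\bm U$ that has the basis vectors as its columns. Measuring $\bm\rho$ in this basis produces the probability vector $\diag(\bm U^*\bm\rho\bm U)$. For a list $\cU=(\bm U_1,\ldots,\bm U_m)$ of bases, put
\[
    \cA_{\cU}(\bm X)=\bigl(\diag(\bm U_1^*\bm X\bm U_1),\ldots,\diag(\bm U_m^*\bm X\bm U_m)\bigr).
\]
Recovering $\bm x\bm x^*$ from $\cA_{\cU}(\bm x\bm x^*)$ is the phase retrieval problem for the union of the bases.

In an experiment the state interacts with its environment before it reaches the detector. This is described by a quantum channel $\Phi$ on $\C^M$, that is, a completely positive trace-preserving linear map on $M\times M$ matrices. The recorded data are then $\cA_{\cU}(\Phi(\bm\rho))$. We always assume that $\Phi$ is known and is the same for all bases.

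\begin{definition}\label{def:after}
The bases $\cU$ \emph{distinguish all pure states after $\Phi$} if the map $\bm\rho\mapsto\cA_{\cU}(\Phi(\bm\rho))$ is injective on pure states. We use the same phrase for a positive operator-valued measure (POVM) $\bm E_1,\ldots,\bm E_N$ if $\bm\rho\mapsto\bigl(\Tr(\bm E_j\Phi(\bm\rho))\bigr)_{j=1}^N$ is injective on pure states.
\end{definition}

A channel cannot make two states easier to tell apart, so one would expect a lower bound on the number of bases to remain valid when a little noise is present. We test this expectation for $M=4$.

\textbf{Problem 1:} \textit{For which channels $\Phi$ on $\C^4$ close to the identity do there exist three orthonormal bases that distinguish all pure states after $\Phi$?}

\subsection{Motivation and related work}\label{sec:related}
Three lines of work lead to this question.

The first is the noiseless problem. Four bases distinguish all pure states in every dimension. Mondragon and Voroninski \cite{MV13} showed this for generic bases, and Jaming \cite{Jaming14} gave a construction; see \cite[Proposition 4]{Carmeli15}. Carmeli, Heinosaari, Schultz, and Toigo \cite{Carmeli15} showed that three bases fail for $M=3$ and $M\ge5$, and left the case $M=4$ open. Huang and Kim \cite{HK26} settled that case by proving the following statement:
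\begin{enumerate}[label=\textup{(HK)},leftmargin=3.5em]
\item\label{HK} No ten vectors do phase retrieval in $\C^4$, and no three orthonormal bases distinguish all pure states in $\C^4$.
\end{enumerate}
Vinzant \cite{Vinzant15} had found eleven vectors that do phase retrieval in $\C^4$, so eleven is the exact number of vectors. The argument of \cite{HK26} rests on the fact that a rank-one measurement vanishes to second order along a projective hyperplane. This property is lost under perturbation, and the argument does not say whether the conclusion is lost with it.

The second concerns lower bounds that hold for arbitrary measurements, and hence after every channel. Let $s_M$ be the least number of Hermitian matrices whose expectation values distinguish all pure states in $\C^M$. Heinosaari, Mazzarella, and Wolf \cite{Heinosaari13} bounded $s_M$ by means of nonembedding theorems for projective spaces. As worked out in \cite[Section 6]{Carmeli15}, their bounds give
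\begin{equation}\label{eq:sM}
    s_2\ge 3,\qquad s_4\ge9,\qquad s_M>3(M-1)\quad\text{for } M=3 \text{ and } M\ge5 .
\end{equation}
The data of $m$ bases after a channel are determined by $m(M-1)$ expectation values of the input state. So when $M\ne4$, no channel on $\C^M$ reduces the number of bases below its noiseless value, while for $M=4$ three bases are exactly at the threshold. The survey of Han and Liu \cite{HL26} treats phase retrieval through channels. It describes channels of various Choi ranks after which a minimal phase retrieval frame keeps working \cite[Corollary 3.13]{HL26}. In $\C^4$ these constructions use eleven outcomes.

The third is the use of noise as a resource for tomography. Czerwi\'nski and Jamio\l kowski \cite{CJ15} reduce the number of observables by measuring each of them at several times during a dephasing evolution. Mogilevtsev, Shchesnovich, and Korolkova \cite{MSK13} use thermal noise to infer photon number distributions with a simple detector. Problem 1 is more restrictive than such schemes. There is one fixed channel, which the experimenter does not choose, and the data consist of nine real numbers, just as they do without noise.

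\subsection{Our contributions}
We answer Problem 1 completely, with a sharp stability estimate. Two states differ by a traceless Hermitian matrix, so all that matters is the restriction $T_\Phi$ of $\Phi$ to such matrices. Write $\Ad_{\bm V}(\bm X)=\bm V\bm X\bm V^*$ and define
\[
    \Delta(\Phi)=\min\bigl\{\|T_\Phi-\lambda\Ad_{\bm V}\| :\ \lambda\in\R,\ \bm V\text{ unitary}\bigr\},
\]
where $\|\cdot\|$ is the operator norm induced by the Frobenius norm $\norm{\cdot}$ on traceless Hermitian matrices. We call $\Phi$ \emph{isotropic} if $\Delta(\Phi)=0$, and \emph{anisotropic} otherwise. Unitary channels and the depolarizing channels $\bm\rho\mapsto\lambda\bm\rho+(1-\lambda)\Tr(\bm\rho)\bm I/4$ are isotropic. A channel is anisotropic as soon as $T_\Phi$ has two different singular values. This is so, for instance, when one of two qubits is partially dephased, or when the two are partially depolarized independently.

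The best lower Lipschitz constant available with three bases is
\[
    \kappa(\Phi)=\sup_{\cU=(\bm U_1,\bm U_2,\bm U_3)}\ \inf_{\bm\rho\ne\bm\sigma\text{ pure}}
    \frac{\norm{\cA_{\cU}(\Phi(\bm\rho))-\cA_{\cU}(\Phi(\bm\sigma))}}{\norm{\bm\rho-\bm\sigma}} .
\]
It is positive exactly when some three bases distinguish all pure states after $\Phi$; see Section~\ref{sec:basic}. In these terms, \ref{HK} gives $\kappa(\id)=0$. Our main theorem describes $\kappa$ near the identity.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,\varepsilon_0>0$ such that every channel $\Phi$ on $\C^4$ with
\begin{equation}\label{eq:weak}
    \Delta(\Phi)<\varepsilon_0\|T_\Phi\|
\end{equation}
satisfies
\[
    c_0\,\Delta(\Phi)\ \le\ \kappa(\Phi)\ \le\ \sqrt3\,\Delta(\Phi).
\]
In particular, under \eqref{eq:weak}, there exist three orthonormal bases that distinguish all pure states after $\Phi$ if and only if $\Phi$ is anisotropic.
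\end{theorem}

Condition \eqref{eq:weak} holds in a neighborhood of the identity, and more generally near every isotropic channel with $T_\Phi\ne0$. The upper bound is a quick consequence of \ref{HK}, and the new content is the lower bound. It shows that, among weak channels, the theorem of Huang and Kim extends only to those that rotate and rescale the data. The constants $c_0$ and $\varepsilon_0$ come from a compactness argument and are not explicit.

For dephasing of one of two qubits we can remove the smallness assumption.

\begin{theorem}\label{thm:dephasing}
Let $\bm Z$ be the diagonal matrix with entries $1,1,-1,-1$, and for $0\le p\le1$ let
\[
    \Phi_p(\bm\rho)=(1-p)\bm\rho+p\,\bm Z\bm\rho\bm Z .
\]
There exist three orthonormal bases, depending on $p$, that distinguish all pure states after $\Phi_p$ if and only if $p\notin\{0,\tfrac12,1\}$.
\end{theorem}

Both proofs start from one explicit noiseless measurement, a limit of three bases, that fails as narrowly as one could hope. Its kernel contains just four matrices of rank two up to scale, and a perturbation of the right sign removes each of them. We then show that, for any anisotropic perturbation, the measurement can be positioned so that all four signs are right.

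The exact measurement numbers follow.

\begin{corollary}\label{cor:numbers}
Let $\Phi$ be a channel on $\C^4$ that satisfies \eqref{eq:weak}, or let $\Phi=\Phi_p$ with $p\ne\frac12$. To distinguish all pure states after $\Phi$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item the least number of orthonormal bases is four if $\Phi$ is isotropic, and three otherwise;
\item the least number of elements of a rank-one POVM is eleven if $\Phi$ is isotropic, and ten otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\Phi$ is isotropic, then $T_\Phi=\lambda\Ad_{\bm V}$ with $\lambda\ne0$. Multiplying the measurement vectors by $\bm V^*$ reduces both statements to the noiseless ones, which are in \cite{HK26}.

Let $\Phi$ be anisotropic. The data of two bases, or of a POVM with at most nine elements, are determined by at most eight expectation values of the input, which is too few by \eqref{eq:sM}. Theorem~\ref{thm:main} or Theorem~\ref{thm:dephasing} supplies three bases that work. This proves (i).

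For (ii), let $\bm u_1,\ldots,\bm u_4$ be the first of these bases, and let $\bm u_5,\ldots,\bm u_{10}$ consist of three vectors from each of the other two. Let $\Sigma$ be the compact set of normalized differences of pure states; see \eqref{eq:Sigma}. The ten functionals $\bm Y\mapsto\bm u_j^*\bm Y\bm u_j$ have no common zero on $T_\Phi(\Sigma)$, because on traceless matrices they determine the two omitted ones. For $t>0$ put
\[
    \bm S_t=\bm I+t\sum_{j=5}^{10}\bm u_j\bm u_j^*,\qquad \bm v_j=\bm S_t^{-1/2}\bm u_j .
\]
By compactness, the functionals $\bm Y\mapsto\bm v_j^*\bm Y\bm v_j$ have no common zero on $T_\Phi(\Sigma)$ when $t$ is small. The matrices $\bm v_j\bm v_j^*$ for $j\le4$ and $t\bm v_j\bm v_j^*$ for $j\ge5$ add up to $\bm I$, so they form the required POVM.
\end{proof}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and explains what three nearby bases measure. Theorems~\ref{thm:main} and~\ref{thm:dephasing} are proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} comments on the scope of the results and states what remains open.

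\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
Vectors and matrices are set in bold, and their entries in ordinary type. From here on $M=4$. The standard basis is $\bm e_1,\ldots,\bm e_4$, and $\bm E_{kl}=\bm e_k\bm e_l^*$. We write $\diag\bm X$ for the vector of diagonal entries of $\bm X$, and $[\bm X,\bm Y]=\bm X\bm Y-\bm Y\bm X$. The real space of Hermitian $4\times4$ matrices is $\Herm$, with inner product $\Tr(\bm X\bm Y)$, and its traceless part is $\Herm_0$. The symbol $\norm{\cdot}$ denotes both the Euclidean and the Frobenius norm. The \emph{compression} of $\bm X\in\Herm$ to a subspace is the restriction to that subspace of the form $(\bm u,\bm v)\mapsto\bm u^*\bm X\bm v$. It is \emph{scalar} if it is a multiple of the inner product.

\subsection{Basic facts: the kernel criterion and nearby bases}\label{sec:basic}
By the spectral theorem, the normalized differences of distinct pure states make up the compact set
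\begin{equation}\label{eq:Sigma}
    \Sigma=\{\bm X\in\Herm_0:\ \rank\bm X\le2,\ \norm{\bm X}=1\}.
\end{equation}
Hence a measurement distinguishes all pure states after $\Phi$ exactly when its functionals have no common zero on $T_\Phi(\Sigma)$. This is the kernel criterion of \cite{Heinosaari13,BCMN14}. For any linear map $T:\Herm_0\to\Herm_0$ we put
\[
    \kappa(T)=\sup_{\cU=(\bm U_1,\bm U_2,\bm U_3)}\ \min_{\bm X\in\Sigma}\norm{\cA_{\cU}(T\bm X)},
    \qquad
    \Delta(T)=\min_{\lambda,\bm V}\|T-\lambda\Ad_{\bm V}\| ,
\]
so that $\kappa(\Phi)=\kappa(T_\Phi)$ and $\Delta(\Phi)=\Delta(T_\Phi)$. Both quantities are unchanged when $T$ is composed on either side with a unitary conjugation. Both are multiplied by $|\lambda|$ when $T$ is multiplied by $\lambda\in\R$.

For a complex $4\times4$ matrix $\bm W$, define
\[
    \cD_{\bm W}:\Herm\longrightarrow\C^4,\qquad \cD_{\bm W}(\bm X)=\diag[\bm X,\bm W].
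\]
Write $\bm W=\bm H_1+i\bm H_2$ with $\bm H_1,\bm H_2$ Hermitian, and consider the three bases
\[
    \cU(\bm W,\delta)=\bigl(\bm I,\ e^{i\delta\bm H_1},\ e^{i\delta\bm H_2}\bigr).
\]
The first one measures $\diag\bm X$. Comparing it with the other two approximately measures $\cD_{\bm W}(\bm X)$. Extracting commutators from nearby bases in this way is a familiar device; it is used in \cite{LOPT26}, for example.

\begin{lemma}\label{lem:nearby}
There is a constant $C_{\bm W}>0$ such that, for all $0<\delta\le1$ and $\bm Y\in\Herm$,
\[
    \norm{\cD_{\bm W}(\bm Y)}\le C_{\bm W}\Bigl(\delta^{-1}\norm{\cA_{\cU(\bm W,\delta)}(\bm Y)}+\delta\norm{\bm Y}\Bigr).
\]
\end{lemma}

\begin{proof}
For $j=1,2$, Taylor's formula gives
\[
    \diag\bigl(e^{-i\delta\bm H_j}\bm Ye^{i\delta\bm H_j}\bigr)-\diag\bm Y=i\delta\diag[\bm Y,\bm H_j]+O\bigl(\delta^2\norm{\bm Y}\bigr).
\]
Divide by $\delta$ and use $\cD_{\bm W}(\bm Y)=\diag[\bm Y,\bm H_1]+i\diag[\bm Y,\bm H_2]$.
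\end{proof}

\section{Proofs of the main results}\label{sec:proof}

\subsection{Overview of the proof}
We study the limiting measurement $\bm X\mapsto(\diag\bm X,\cD_{\bm W}(\bm X))$. The next definition describes the kind of failure that noise can repair.

\begin{definition}\label{def:admissible}
Let $\bm W$ be a complex $4\times4$ matrix, and let $\bm F_1,\ldots,\bm F_4$ be Hermitian matrices of rank two with zero diagonal. The system $(\bm W;\bm F_1,\ldots,\bm F_4)$ is \emph{admissible} if the following hold.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3.5em]
\item\label{A1} Every $\bm X\in\Herm$ with $\rank\bm X\le2$, $\diag\bm X=\bm0$, and $\cD_{\bm W}(\bm X)=\bm0$ is a real multiple of some $\bm F_k$.
\item\label{A2} There is $C_1>0$ such that, for each $k$, every $\bm X\in\Herm$ of rank at most two that is close enough to $\bm F_k$ satisfies
\[
    X_{kk}\ge-C_1\,\bigl|\cD_{\bm W}(\bm X)_k\bigr|^2 .
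\]
\end{enumerate}
\end{definition}

By \ref{A2}, adding a small positive quantity to the $k$th diagonal measurement removes the ambiguity near $\bm F_k$. The right side of \ref{A2} is quadratic, so comparably small errors in the other measurements cannot bring the ambiguity back.

The proof of Theorem~\ref{thm:main} has four steps. Lemma~\ref{lem:system} exhibits an admissible system. Lemma~\ref{lem:signs} shows that such a system can be adapted to four given linear functionals, so that the $k$th one is positive at $\bm F_k$, provided that certain coefficients of the functionals are nonzero. Lemma~\ref{lem:basis} shows that every anisotropic perturbation has these coefficients nonzero in a suitable basis. Proposition~\ref{prop:direction} combines these facts into a stability estimate, which a compactness argument makes uniform. Theorem~\ref{thm:dephasing} uses the same admissible system, with a small rotation of the bases in the role of the small parameter.

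\subsection{Auxiliary lemmas}
Our basic example is
\begin{equation}\label{eq:W}
    \bm W=\begin{pmatrix}0&0&0&0\\1&0&0&0\\1&-i&0&0\\1&1&\frac12&0\end{pmatrix}.
\end{equation}
For Hermitian $\bm X$ we have $\cD_{\bm W}(\bm X)_k=\varphi_k(\bm X\bm e_k)$, where the real-linear maps $\varphi_k:\C^4\to\C$ are
\begin{equation}\label{eq:phi}
\begin{aligned}
    \varphi_1(\bm y)&=\bar y_2+\bar y_3+\bar y_4, &\qquad \varphi_2(\bm y)&=-y_1-i\bar y_3+\bar y_4,\\
    \varphi_3(\bm y)&=-y_1+iy_2+\tfrac12\bar y_4, &\qquad \varphi_4(\bm y)&=-y_1-y_2-\tfrac12y_3 .
\end{aligned}
\end{equation}
The Hermitian solutions of $\diag\bm X=\cD_{\bm W}(\bm X)=\bm0$ are therefore the matrices $\bm X(a,b,c)$, with $a,b,c\in\C$, that have zero diagonal and
\[
    X_{12}=a,\quad X_{13}=b,\quad X_{14}=-(a+b),\quad X_{23}=ic,\quad X_{24}=a-c,\quad X_{34}=2(b+c).
\]
Let $\bm F_1,\ldots,\bm F_4$ correspond to $(a,b,c)=(0,0,-1)$, $(0,i,0)$, $(i,0,0)$, and $(-1,1,-1)$, in this order. Explicitly,
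\begin{equation}\label{eq:F}
\begin{aligned}
    \bm F_1&=\begin{pmatrix}0&0&0&0\\0&0&-i&1\\0&i&0&-2\\0&1&-2&0\end{pmatrix},
    &\qquad
    \bm F_2&=\begin{pmatrix}0&0&i&-i\\0&0&0&0\\-i&0&0&2i\\i&0&-2i&0\end{pmatrix},\\[1ex]
    \bm F_3&=\begin{pmatrix}0&i&0&-i\\-i&0&0&i\\0&0&0&0\\i&-i&0&0\end{pmatrix},
    &\qquad
    \bm F_4&=\begin{pmatrix}0&-1&1&0\\-1&0&-i&0\\1&i&0&0\\0&0&0&0\end{pmatrix}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:system}
The system given by \eqref{eq:W} and \eqref{eq:F} is admissible.
\end{lemma}

\begin{proof}
For a Hermitian matrix with zero diagonal, the principal minor on the indices $l<m<n$ is $2\re(X_{lm}X_{mn}X_{nl})$. The $k$th row of $\bm F_k$ is zero. On the other three indices the product $X_{lm}X_{mn}X_{nl}$ for $\bm X=\bm F_k$ equals $\tau_k$, where
\[
    (\tau_1,\tau_2,\tau_3,\tau_4)=(2i,-2i,-i,i).
\]
These numbers are imaginary, so each $\bm F_k$ has rank two.

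\smallskip
\noindent(\textit{Condition} \ref{A1}) Let $\bm X=\bm X(a,b,c)$ have rank at most two, and put $f=a+b$. Suppose first that $abf\ne0$. The vanishing of the three principal minors that involve the index $1$ says that
\begin{equation}\label{eq:pqr}
    c=p\,\bar ab,\qquad a-c=iq\,\bar af,\qquad b+c=ir\,\bar bf
\end{equation}
for some real $p,q,r$. The minor with rows $1,2,3$ and columns $1,2,4$ is
\[
    -|a|^2X_{34}+X_{12}X_{24}X_{31}+X_{14}X_{21}X_{32}=i|a|^2\,\bar bf\,(p+q-2r),
\]
so $2r=p+q$. Adding the first two equations of \eqref{eq:pqr} gives
\[
    a=iq|a|^2+(p+iq)\,\bar ab .
\]
Adding the last two, and multiplying the sum by $a/f$, gives
\[
    a=iq|a|^2+ir\,a\bar b .
\]
Thus $(p+iq)\bar ab=ir\,a\bar b$. Taking absolute values,
\[
    p^2+q^2=r^2=\tfrac14(p+q)^2\le\tfrac12(p^2+q^2).
\]
Hence $p=q=0$, and then $a=0$, a contradiction.

So $X_{1l}=0$ for some $l\ne1$, and the principal block of $\bm X$ on $\{1,l\}$ vanishes. Then $\det\bm X$ is the squared modulus of the $2\times2$ minor formed by the rows $1,l$ and the other two columns. This minor must be zero, and it equals
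\[
    (i-1)bc\ \text{ if } a=0,\qquad a(2c-i\bar c)\ \text{ if } b=0,\qquad a(\bar c-\bar a)\ \text{ if } b=-a .
\]
Since $2c=i\bar c$ forces $c=0$, the triple $(a,b,c)$ is in each case $z$ times the triple of some $\bm F_k$, with $z\in\C$. The principal minor that omits the index $k$ is then $2|z|^2\re(z\tau_k)$. It vanishes only for real $z$, and so $\bm X=z\bm F_k$ with $z\in\R$.

\smallskip
\noindent(\textit{Condition} \ref{A2}) Fix $k$, and let $l<m$ be the two smallest indices different from $k$. We claim that every nonzero $\bm\xi=s\bm e_l+t\bm e_m$, with $s,t\in\C$, satisfies
\begin{equation}\label{eq:definite}
    \varphi_k(\bm F_k\bm\xi)=0\quad\Longrightarrow\quad\bm\xi^*\bm F_k\bm\xi>0 .
\end{equation}
In each case we solve the equation in terms of one complex parameter, which is nonzero when $\bm\xi$ is.
\begin{itemize}
\item For $k=1$, we have $\bm F_1\bm\xi=(0,-it,is,s-2t)$. The equation gives $t=\frac15(3+i)s$, and
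\[
    \bm\xi^*\bm F_1\bm\xi=2\im(\bar st)=\tfrac25|s|^2 .
\]
\item For $k=2$, we have $\bm F_2\bm\xi=(it,0,-is,is-2it)$. The equation gives $\bar s=\frac12(i-1)(t-2\bar t)$, and
\[
    \bm\xi^*\bm F_2\bm\xi=2\re(i\bar st)=2|t|^2-\re\bigl((1+i)t^2\bigr)\ge(2-\sqrt2)|t|^2 .
\]
\item For $k=3$, put $w=s-t$, so that $\bm F_3\bm\xi=(it,-is,0,iw)$. The equation gives $t=-\frac12(1+i)(w-\frac i2\bar w)$, and
\[
    \bm\xi^*\bm F_3\bm\xi=2\re(i\bar wt)=|w|^2-\tfrac12\re\bigl((1+i)\bar w^2\bigr)\ge\bigl(1-\tfrac1{\sqrt2}\bigr)|w|^2 .
\]
\item For $k=4$, we have $\bm F_4\bm\xi=(-t,-s,s+it,0)$. The equation gives $s=(i-2)t$, and
\[
    \bm\xi^*\bm F_4\bm\xi=-2\re(\bar st)=4|t|^2 .
\]
\end{itemize}
This proves \eqref{eq:definite}. Now consider, on the complex span of $\bm e_l$ and $\bm e_m$, the real quadratic form
\[
    Q_{\bm X}(\bm\xi)=\bm\xi^*\bm X\bm\xi+C_1|\varphi_k(\bm X\bm\xi)|^2 .
\]
By \eqref{eq:definite}, $|\varphi_k(\bm F_k\bm\xi)|$ is bounded away from zero on the compact set of unit vectors with $\bm\xi^*\bm F_k\bm\xi\le0$. So $Q_{\bm F_k}$ is positive definite once $C_1$ is large; this is Finsler's lemma \cite{Finsler}. Fix one such $C_1$ for all four values of $k$. Then $Q_{\bm X}$ is positive definite for every $\bm X$ near $\bm F_k$.

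Let $\bm X$ be near $\bm F_k$ and of rank at most two. Its columns $l$ and $m$ are linearly independent, as they are for $\bm F_k$. Hence $\bm X\bm e_k=\bm X\bm\xi$ for some $\bm\xi$ in the span of $\bm e_l$ and $\bm e_m$. It follows that $X_{kk}=\bm e_k^*\bm X\bm\xi=(\bm X\bm e_k)^*\bm\xi=\bm\xi^*\bm X\bm\xi$, and therefore
\[
    X_{kk}+C_1\bigl|\cD_{\bm W}(\bm X)_k\bigr|^2=Q_{\bm X}(\bm\xi)\ge0 .\qedhere
\]
\end{proof}

The symmetries of Definition~\ref{def:admissible} give enough freedom to prescribe four signs.

\begin{lemma}\label{lem:signs}
Let $\bm B_1,\ldots,\bm B_4\in\Herm$ satisfy $(\bm B_k)_{lm}\ne0$ whenever $k,l,m$ are distinct. Then there is an admissible system $(\bm W';\bm F'_1,\ldots,\bm F'_4)$ with $\norm{\bm F'_k}=1$ and $\Tr(\bm B_k\bm F'_k)>0$ for every $k$.
\end{lemma}

\begin{proof}
Admissibility is preserved when each $\bm F_k$ is multiplied by its own positive number, and when all five matrices are replaced by their complex conjugates. It is also preserved by
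\[
    \bm W\mapsto\bm W'=(\bm D^*)^{-1}\bm W\bm D^{-1},\qquad \bm F_k\mapsto\bm D\bm F_k\bm D^*,
\]
for any invertible diagonal $\bm D$. Indeed, the map $\bm X\mapsto\bm D\bm X\bm D^*$ preserves rank, multiplies diagonal entries by positive numbers, and satisfies $\cD_{\bm W'}(\bm D\bm X\bm D^*)=\cD_{\bm W}(\bm X)$.

Start from the system of Lemma~\ref{lem:system} or from its conjugate, and define the nonzero numbers
\[
\begin{aligned}
    g_1&=(\bm B_1)_{32}(\bm F_1)_{23}, &\qquad g_2&=(\bm B_2)_{31}(\bm F_2)_{13},\\
    g_3&=(\bm B_3)_{21}(\bm F_3)_{12}, &\qquad g_4&=(\bm B_4)_{21}(\bm F_4)_{12}.
\end{aligned}
\]
Conjugating the system changes the sign of $(\bm F_3)_{12}=i$ and fixes $(\bm F_4)_{12}=-1$. We may therefore assume that $g_3/g_4$ is not a negative real number. Then the unimodular $\omega$ with
\[
    \re(g_3\bar\omega)>0,\qquad\re(g_4\bar\omega)>0
\]
form a nonempty open arc. Pick $\omega$ in this arc such that $g_1\omega/g_2$ is not a negative real number. For the same reason there is a unimodular $\chi$ with
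\[
    \re(g_1\omega\bar\chi)>0,\qquad\re(g_2\bar\chi)>0 .
\]
Let $\bm D$ have diagonal entries $1,\omega,s\chi,s^2$, with $s>0$. As $s\to0$,
\[
\begin{aligned}
    \Tr(\bm B_1\bm D\bm F_1\bm D^*)&=2s\re(g_1\omega\bar\chi)+O(s^2), &\quad
    \Tr(\bm B_2\bm D\bm F_2\bm D^*)&=2s\re(g_2\bar\chi)+O(s^2),\\
    \Tr(\bm B_3\bm D\bm F_3\bm D^*)&=2\re(g_3\bar\omega)+O(s^2), &\quad
    \Tr(\bm B_4\bm D\bm F_4\bm D^*)&=2\re(g_4\bar\omega)+O(s).
\end{aligned}
\]
All four numbers are positive for small $s$. It remains to normalize the matrices $\bm D\bm F_k\bm D^*$.
\end{proof}

Call a linear map $L:\Herm_0\to\Herm_0$ \emph{trivial} if
\[
    L\bm X=\mu\bm X+i[\bm H,\bm X]\qquad\text{for some }\mu\in\R,\ \bm H\in\Herm .
\]
These are the directions tangent at the identity to the family of maps $\lambda\Ad_{\bm V}$. A map is trivial if and only if its adjoint $L^*$ is trivial. The next lemma is an infinitesimal relative of Wigner's theorem on symmetries of pure states. We prove it directly.

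\begin{lemma}\label{lem:basis}
If $L$ is not trivial, there is an orthonormal basis $\bm u_1,\ldots,\bm u_4$ such that
\[
    \bm u_l^*\,L^*\bigl(\bm u_k\bm u_k^*-\tfrac14\bm I\bigr)\,\bm u_m\ne0\qquad\text{whenever } k,l,m \text{ are distinct.}
\]
\end{lemma}

\begin{proof}
Define $\Lambda:\Herm\to\Herm$ by $\Lambda(\bm Y)=L^*(\bm Y-\frac14\Tr(\bm Y)\bm I)$, and suppose that no such basis exists. The functions $\bm u_l^*\Lambda(\bm u_k\bm u_k^*)\bm u_m$ are real-analytic on the connected manifold of unitary matrices, and their product is zero. So one of them vanishes identically. A Hermitian form that is diagonal in every orthonormal basis is scalar, and we conclude that
\begin{equation}\label{eq:scalar}
    \text{for every }\bm b\ne\bm0,\text{ the compression of }\Lambda(\bm b\bm b^*)\text{ to }\bm b^\perp\text{ is scalar.}
\end{equation}
Write $\equiv$ for equality modulo $\R\bm I$. We will show that $\Lambda(\bm Y)\equiv\mu\bm Y+i[\bm H,\bm Y]$ for some fixed $\mu$ and $\bm H$. For traceless $\bm Y$ both sides are traceless and hence equal. Thus $L^*$ will be trivial, which is the desired contradiction. Subtracting a map $\bm Y\mapsto\mu\bm Y+i[\bm H,\bm Y]$ from $\Lambda$ preserves \eqref{eq:scalar}, so we are free to do this along the way.

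\smallskip
\noindent\textit{Diagonal matrices.} By \eqref{eq:scalar}, there are vectors $\bm w_k$ with $\Lambda(\bm E_{kk})\equiv\bm w_k\bm e_k^*+\bm e_k\bm w_k^*$. Let $\bm K$ be the matrix with columns $\bm w_k$. Summing over $k$ and using $\Lambda(\bm I)=\bm0$ gives $\bm K+\bm K^*\equiv\bm0$. So $\bm K=\frac\mu2\bm I+i\bm H$ with $\mu$ real and $\bm H$ Hermitian, and
\[
    \Lambda(\bm E_{kk})\equiv\bm K\bm E_{kk}+\bm E_{kk}\bm K^*=\mu\bm E_{kk}+i[\bm H,\bm E_{kk}].
\]
After a subtraction, $\Lambda(\bm Y)\equiv\bm0$ for every diagonal $\bm Y$.

\smallskip
\noindent\textit{Pairs of indices.} Fix $k\ne l$ and $z\in\C\setminus\{0\}$, and let $\bm Y_z=z\bm E_{kl}+\bar z\bm E_{lk}$. For $t>0$ and $\bm b=tz\bm e_k+\bm e_l$, the matrix $\bm b\bm b^*-t\bm Y_z$ is diagonal. Hence $\Lambda(\bm Y_z)$ has scalar compression to $\bm b^\perp$. Letting $t\to0$ and $t\to\infty$, we see that it has scalar compressions to $\bm e_l^\perp$ and to $\bm e_k^\perp$. The two scalars agree because these subspaces intersect nontrivially. Therefore
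\[
    \Lambda(\bm Y_z)\equiv\zeta\bm E_{kl}+\bar\zeta\bm E_{lk},
\]
where $\zeta\in\C$ depends real-linearly on $z$.

Now take $t=1$. The compression of $\zeta\bm E_{kl}+\bar\zeta\bm E_{lk}$ to $\bm b^\perp$ is scalar and vanishes on $\bm e_m$ for $m\ne k,l$, so it is zero. Evaluating it on $\bm e_k-\bar z\bm e_l\in\bm b^\perp$ gives $\re(\zeta\bar z)=0$. As this holds for all $z$, we have $\zeta=ic_{kl}z$ with a real constant $c_{kl}$. Exchanging $k$ and $l$ shows that $c_{lk}=-c_{kl}$. Set $c_{kk}=0$.

\smallskip
\noindent\textit{Triples of indices.} For distinct $k,l,m$ and $\bm b=\bm e_k+\bm e_l+\bm e_m$, we now have
\[
    \Lambda(\bm b\bm b^*)\equiv i\sum_{r,s\in\{k,l,m\}}c_{rs}\bm E_{rs}.
\]
The compression of the right side to $\bm b^\perp$ is scalar and vanishes on the fourth coordinate vector, so it is zero. Evaluating it on the pair $\bm e_k-\bm e_l$, $\bm e_k-\bm e_m$ gives $c_{kl}+c_{lm}+c_{mk}=0$. Hence $c_{kl}=c_{k1}-c_{l1}$ for all $k,l$. This means that $\Lambda(\bm Y)\equiv i[\bm H',\bm Y]$ for all $\bm Y\in\Herm$, where $\bm H'=\sum_kc_{k1}\bm E_{kk}$.
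\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first treat perturbations whose direction converges.

\begin{proposition}\label{prop:direction}
Let $L:\Herm_0\to\Herm_0$ be linear and not trivial. There is $\theta>0$ with the following property. If $L_n$ are linear maps with $L_n\to L$, and $\varepsilon_n$ are positive numbers with $\varepsilon_n\to0$, then
\[
    \kappa(\id+\varepsilon_nL_n)\ge\theta\varepsilon_n\qquad\text{for all large } n .
\]
\end{proposition}

\begin{proof}
Since $\kappa$ is unitarily invariant, we may take the basis of Lemma~\ref{lem:basis} to be the standard one. The matrices $\bm B_k=L^*(\bm E_{kk}-\frac14\bm I)$ then satisfy the hypothesis of Lemma~\ref{lem:signs}, and $\Tr(\bm B_k\bm X)=(L\bm X)_{kk}$ for $\bm X\in\Herm_0$. We obtain an admissible system, denoted in this proof by $(\bm W;\bm F_1,\ldots,\bm F_4)$, with $\norm{\bm F_k}=1$ and
\[
    \beta:=\min_k\,(L\bm F_k)_{kk}>0 .
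\]
Let $C_{\bm W}$ and $C_1$ be its constants from Lemma~\ref{lem:nearby} and \ref{A2}. Choose $\theta>0$ such that
\begin{equation}\label{eq:theta}
    \theta\,(1+9C_1C_{\bm W}^2)<\beta .
\end{equation}
We use the bases $\cU_n=\cU(\bm W,\delta_n)$ with $\delta_n=\sqrt{\theta\varepsilon_n}$.

Suppose that the conclusion fails. After passing to a subsequence, there are $\bm X_n\in\Sigma$ such that the matrices $\bm Y_n=\bm X_n+\varepsilon_nL_n\bm X_n$ satisfy
\[
    \norm{\diag\bm Y_n}\le\norm{\cA_{\cU_n}(\bm Y_n)}\le\theta\varepsilon_n=\delta_n^2 .
\]
Lemma~\ref{lem:nearby} gives $\norm{\cD_{\bm W}(\bm Y_n)}\le C_{\bm W}\delta_n(1+\norm{\bm Y_n})$. Since $\norm{\bm Y_n-\bm X_n}=O(\varepsilon_n)=o(\delta_n)$, it follows that
\begin{equation}\label{eq:small}
    \diag\bm X_n\to\bm0,\qquad \norm{\cD_{\bm W}(\bm X_n)}\le3C_{\bm W}\delta_n\quad\text{for large } n .
\end{equation}
Pass to a further subsequence along which $\bm X_n$ converges in $\Sigma$. By \eqref{eq:small} and \ref{A1}, the limit is $\pm\bm F_k$ for some $k$. Replacing $\bm X_n$ and $\bm Y_n$ by their negatives if necessary, we may assume that it is $\bm F_k$. Then \ref{A2} and \eqref{eq:small} give, for large $n$,
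\[
    \theta\varepsilon_n\ \ge\ (\bm Y_n)_{kk}\ =\ (\bm X_n)_{kk}+\varepsilon_n(L_n\bm X_n)_{kk}
    \ \ge\ -9C_1C_{\bm W}^2\,\theta\varepsilon_n+\varepsilon_n(L_n\bm X_n)_{kk}.
\]
Dividing by $\varepsilon_n$ and letting $n\to\infty$ yields $\theta(1+9C_1C_{\bm W}^2)\ge(L\bm F_k)_{kk}\ge\beta$. This contradicts \eqref{eq:theta}.
\end{proof}

We now prove both inequalities of Theorem~\ref{thm:main} with an arbitrary linear map $T:\Herm_0\to\Herm_0$ in place of $T_\Phi$.

\smallskip
\noindent(\textit{Upper bound}) Let $\lambda$ and $\bm V$ attain $\Delta(T)$, and let $\cU=(\bm U_1,\bm U_2,\bm U_3)$ be any three bases. Applying \ref{HK} to the bases $\bm V^*\bm U_j$, we find $\bm X\in\Sigma$ with $\cA_{\cU}(\Ad_{\bm V}\bm X)=\bm0$. The map $\cA_{\cU}$ has norm at most $\sqrt3$, so
\[
    \norm{\cA_{\cU}(T\bm X)}=\norm{\cA_{\cU}\bigl((T-\lambda\Ad_{\bm V})\bm X\bigr)}\le\sqrt3\,\Delta(T).
\]

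\noindent(\textit{Lower bound}) Suppose that no constants $c_0,\varepsilon_0$ work. Then for each $n\ge2$ there is a map $T_n$ with
\[
    \Delta(T_n)<\tfrac1n\|T_n\|,\qquad\kappa(T_n)<\tfrac1n\Delta(T_n).
\]
In particular, $\Delta(T_n)>0$. Let $\lambda_n$ and $\bm V_n$ attain $\Delta(T_n)$. Then
\[
    |\lambda_n|\ge\|T_n\|-\Delta(T_n)>(n-1)\Delta(T_n).
\]
Replace $T_n$ by $\lambda_n^{-1}\Ad_{\bm V_n}^{-1}T_n$, which divides both $\kappa$ and $\Delta$ by $|\lambda_n|$. After this replacement,
\begin{equation}\label{eq:normalized}
    T_n=\id+\varepsilon_nL_n,\qquad\|L_n\|=1,\qquad\Delta(T_n)=\varepsilon_n\to0,\qquad\kappa(T_n)<\varepsilon_n/n .
\end{equation}
Along a subsequence, $L_n$ converges to some $L$. If $L$ were trivial, say $L\bm X=\mu\bm X+i[\bm H,\bm X]$, we would have
\[
    \bigl\|T_n-e^{\varepsilon_n\mu}\Ad_{\exp(i\varepsilon_n\bm H)}\bigr\|\le\varepsilon_n\|L_n-L\|+O(\varepsilon_n^2)=o(\varepsilon_n),
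\]
which is impossible because $\Delta(T_n)=\varepsilon_n$. So $L$ is not trivial, and Proposition~\ref{prop:direction} gives $\kappa(T_n)\ge\theta\varepsilon_n$ for large $n$ in the subsequence. This contradicts \eqref{eq:normalized} and proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:dephasing}}
Put $\gamma=1-2p$. Split the indices into the blocks $\{1,2\}$ and $\{3,4\}$. The channel $\Phi_p$ fixes the two diagonal $2\times2$ blocks of a matrix and multiplies the two off-diagonal blocks by $\gamma$. For $p\in\{0,1\}$ it is unitary, and \ref{HK} applies. For $p=\frac12$ it has the same output on the two pure states given by $(\bm e_1\pm\bm e_3)/\sqrt2$. It remains to construct three bases when $0<|\gamma|<1$.

We use the system \eqref{eq:W}--\eqref{eq:F}. For each $k$, let $\bm P_k$ be the coordinate projection onto the block that does not contain $k$, and let $\bm G_k=\bm I-(1-\gamma)\bm P_k$. The matrix $\bm G_k$ is real, diagonal, and invertible, and it fixes $\bm e_k$. Comparing blocks shows that
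\begin{equation}\label{eq:kraus}
    \Phi_p(\bm X)=\bm G_k\bm X\bm G_k+(1-\gamma^2)\bm P_k\bm X\bm P_k .
\end{equation}
Let $\bm W_\gamma$ be obtained from $\bm W$ by dividing its lower left $2\times2$ block by $\gamma$. For Hermitian $\bm X$ and $\bm Y$ we then have
\begin{equation}\label{eq:Wgamma}
\begin{gathered}
    \cD_{\bm W_\gamma}(\bm Y)_k=\varphi_k(\bm G_k^{-1}\bm Y\bm e_k),\\
    \cD_{\bm W_\gamma}(\Phi_p(\bm X))=\cD_{\bm W}(\bm X),\qquad
    \diag\Phi_p(\bm X)=\diag\bm X .
\end{gathered}
\end{equation}
Thus the limiting measurement with matrix $\bm W_\gamma$ has, after $\Phi_p$, the same four ambiguities as before. We remove them by a small rotation $\bm R_\eta=e^{\eta\bm A}$, generated by the skew-Hermitian matrix
\[
    \bm A=\begin{pmatrix}0&0&i&-i\\0&0&1&i\\i&-1&0&0\\-i&i&0&0\end{pmatrix}.
\]
From \eqref{eq:phi} and \eqref{eq:F} one reads off that the columns $\bm a_k=\bm A\bm e_k$ satisfy
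\begin{equation}\label{eq:columns}
    \bm P_k\bm a_k=\bm a_k,\qquad\varphi_k(\bm a_k)=0,\qquad\bm P_k\bm F_k\bm a_k=\mu_k\bm a_k,
\end{equation}
where $(\mu_1,\mu_2,\mu_3,\mu_4)=(2,2,1,1)$.

\begin{proposition}\label{prop:rotation}
Let $0<|\gamma|<1$. For all sufficiently small $\eta>0$, the maps $\diag$ and $\cD_{\bm W_\gamma}$ have no common zero on the compact set
\[
    \Sigma_\eta=\{\bm R_\eta^*\,\Phi_p(\bm X)\,\bm R_\eta:\ \bm X\in\Sigma\}.
\]
\end{proposition}

\begin{proof}
Suppose that, along a sequence of positive $\eta\to0$, there are $\bm X_\eta\in\Sigma$ for which $\bm Y_\eta=\bm R_\eta^*\Phi_p(\bm X_\eta)\bm R_\eta$ is a common zero. By \eqref{eq:Wgamma} and \ref{A1}, after passing to a subsequence and changing signs, $\bm X_\eta$ converges to a positive multiple of some $\bm F_k$. Rescale the sequence so that $\bm X_\eta\to\bm F_k$. Write $\bm G=\bm G_k$ and $\bm P=\bm P_k$, and set
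\[
    \bm X'_\eta=\bm G^{-1}\bm R_\eta^*\,\bm G\bm X_\eta\bm G\,\bm R_\eta\bm G^{-1}.
\]
This matrix is Hermitian, has rank two, and converges to $\bm F_k$. By \eqref{eq:kraus},
\begin{equation}\label{eq:Yeta}
    \bm Y_\eta=\bm G\bm X'_\eta\bm G+(1-\gamma^2)\,\bm R_\eta^*\bm P\bm X_\eta\bm P\bm R_\eta .
\end{equation}
We have $\bm P\bm R_\eta\bm e_k=\eta\bm a_k+O(\eta^2)$ and $\bm G^{-1}\bm a_k=\gamma^{-1}\bm a_k$. So \eqref{eq:columns} and \eqref{eq:Yeta} give
\[
    \bm G^{-1}\bm Y_\eta\bm e_k=\bm X'_\eta\bm e_k+(1-\gamma^2)\gamma^{-1}\mu_k\,\eta\,\bm a_k+o(\eta).
\]
Apply $\varphi_k$ to this identity. The left side gives $\cD_{\bm W_\gamma}(\bm Y_\eta)_k=0$. The term containing $\bm a_k$ also gives zero, since its coefficient is real. Hence $\cD_{\bm W}(\bm X'_\eta)_k=o(\eta)$, and \ref{A2} yields $(\bm X'_\eta)_{kk}\ge-o(\eta^2)$. The $(k,k)$ entry of \eqref{eq:Yeta} now shows that
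\[
    0=(\bm Y_\eta)_{kk}\ge(1-\gamma^2)\,\mu_k\norm{\bm a_k}^2\eta^2-o(\eta^2).
\]
The right side is positive for small $\eta$, a contradiction.
\end{proof}

Fix $\eta$ as in Proposition~\ref{prop:rotation}. By compactness there is $\nu>0$ such that
\[
    \norm{\diag\bm Y}+\norm{\cD_{\bm W_\gamma}(\bm Y)}\ge\nu\qquad\text{for all }\bm Y\in\Sigma_\eta .
\]
Every $\bm Y\in\Sigma_\eta$ has $\norm{\bm Y}\le1$. If such a $\bm Y$ satisfies $\cA_{\cU(\bm W_\gamma,\delta)}(\bm Y)=\bm0$, then $\diag\bm Y=\bm0$, and Lemma~\ref{lem:nearby} gives $\nu\le C_{\bm W_\gamma}\delta$. So for small $\delta$ the map $\cA_{\cU(\bm W_\gamma,\delta)}$ has no zero on $\Sigma_\eta$. Writing $\bm W_\gamma=\bm H_1+i\bm H_2$ with $\bm H_1,\bm H_2$ Hermitian, we conclude that the three bases
\[
    \bm R_\eta,\qquad\bm R_\eta e^{i\delta\bm H_1},\qquad\bm R_\eta e^{i\delta\bm H_2}
\]
distinguish all pure states after $\Phi_p$. This proves Theorem~\ref{thm:dephasing}.\qed

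\section{Discussion}\label{sec:discussion}
We have determined how far the lower bounds of Huang and Kim extend to known weak noise. Four bases and eleven rank-one outcomes remain necessary for isotropic channels. For every other sufficiently weak channel, the exact numbers are three and ten.

This does not conflict with the fact that a channel loses information. A basis measurement after $\Phi$ is a measurement of the input with effects $\Phi^*(\bm u\bm u^*)$, and these need not have rank one. The noise thus gives access to measurements outside the class covered by \ref{HK}. The price is poor conditioning: by the upper bound in Theorem~\ref{thm:main}, no choice of three bases has a lower Lipschitz constant larger than $\sqrt3\,\Delta(\Phi)$.

The dependence of the bases on the channel cannot be avoided. Given three bases $\cU$, \ref{HK} provides $\bm X\in\Sigma$ with $\cA_{\cU}(\bm X)=\bm0$, and $\cU$ fails after every channel that has $\bm X$ as an eigenvector. One such channel is $\bm\rho\mapsto(1-p)\bm\rho+p\bm V\bm\rho\bm V$, where $\bm V\ne\pm\bm I$ is a Hermitian unitary matrix commuting with $\bm X$. For small $p>0$ it is anisotropic and as weak as we like.

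Two questions remain open. We do not know whether three bases suffice after every invertible channel on $\C^4$ that is neither isotropic nor an isotropic map composed with transposition. Theorem~\ref{thm:dephasing} confirms this for one family of strong channels. It would also be useful to have explicit values for $c_0$ and $\varepsilon_0$.

\begin{thebibliography}{99}

\bibitem{BCMN14}
A. S. Bandeira, J. Cahill, D. G. Mixon, A. A. Nelson. Saving phase: Injectivity and stability for phase retrieval. \emph{Appl. Comput. Harmon. Anal.}, 2014, 37(1): 106--125.

\bibitem{Carmeli15}
C. Carmeli, T. Heinosaari, J. Schultz, A. Toigo. How many orthonormal bases are needed to distinguish all pure quantum states? \emph{Eur. Phys. J. D}, 2015, 69: 179; arXiv:1504.01590.

\bibitem{CJ15}
A. Czerwi\'nski, A. Jamio\l kowski. Dynamic quantum tomography model for phase-damping channels. \emph{arXiv preprint}, 2015, arXiv:1509.09318.

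\bibitem{Finsler}
P. Finsler. \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. \emph{Comment. Math. Helv.}, 1936/37, 9: 188--192.

\bibitem{HL26}
D. Han, K. Liu. Frame phase retrievability and state distinguishability of quantum channels. \emph{arXiv preprint}, 2026, arXiv:2608.30006.

\bibitem{Heinosaari13}
T. Heinosaari, L. Mazzarella, M. M. Wolf. Quantum tomography under prior information. \emph{Commun. Math. Phys.}, 2013, 318(2): 355--374; corrected version arXiv:1109.5478v3.

\bibitem{HK26}
M. Huang, J. Kim. Phase retrieval in $\mathbb C^4$ requires exactly eleven measurements. \emph{arXiv preprint}, 2026, arXiv:2607.27719.

\bibitem{Jaming14}
P. Jaming. Uniqueness results in an extension of Pauli's phase retrieval problem. \emph{Appl. Comput. Harmon. Anal.}, 2014, 37(3): 413--441.

\bibitem{LOPT26}
L. Liehr, D. Omer, B. Pineau, M. A. Taylor. Informational completeness for pure quantum states: minimality and stability. \emph{arXiv preprint}, 2026, arXiv:2612.01251.

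\bibitem{MSK13}
D. Mogilevtsev, V. S. Shchesnovich, N. Korolkova. Thermal noise for quantum state inference. \emph{arXiv preprint}, 2013, arXiv:1302.3838.

\bibitem{MV13}
D. Mondragon, V. Voroninski. Determination of all pure quantum states from a minimal number of observables. \emph{arXiv preprint}, 2013, arXiv:1306.1214.

\bibitem{Vinzant15}
C. Vinzant. A small frame and a certificate of its injectivity. \emph{Proc. SampTA}, 2015, 197--200.

\end{thebibliography}
\end{document}
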